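# Bin packing by trial and error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online bin packing with hidden sizes: the algorithm tries an item in bins of its choice, and the item stays in the first one where it fits. Suppose that the algorithm is also told which bins are more than half full. We show that two open bins then suffice for the asymptotic ratio 1.7 of BestFit. Conversely, every deterministic algorithm of this kind, with any number of open bins, uses at least $\lfloor 1.7n\rfloor$ bins on some instance with optimum at most $n$. Thus FirstFit is optimal among these algorithms for every $n$. If the half-full bins are not revealed, the best deterministic asymptotic ratio with $k\ge2$ open bins is exactly $1.7+\frac{3}{10(k-1)}$, while a randomized algorithm with unbounded space achieves 1.69 against an oblivious adversary.

## 1 Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one by one, and each must be placed at once into a bin of capacity 1, so that few bins are used. The classical algorithms FirstFit and BestFit have asymptotic ratio 1.7. Sgall [11] extended this bound to his class of GoodFit algorithms, which includes algorithms with only two open bins.

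The two rules that define GoodFit need very different information. To follow the packing rule, it is enough to try whether the item fits and to see which bins are more than half full. The closing rule compares the loads of bins exactly. This suggests a question: how much does an algorithm have to know about the sizes to achieve 1.7, and could it do better with the same knowledge?

Call an algorithm *blind* if it learns about the sizes only by trying to pack items, where a successful trial is final. Call it *half-blind* if it also sees which bins are more than half full. In this note we determine the optimal deterministic asymptotic ratio in both models, for every number of open bins.

| open bins | blind | half-blind |
|---|---|---|
| $k\ge2$ | $1.7+\frac{3}{10(k-1)}$ | $1.7$ |
| unbounded | $1.7$ | $1.7$ |

First, we give a closing rule that compares no loads and keeps the bound $\lfloor1.7\cdot OPT+0.7\rfloor$ of [11], already with two open bins (Theorem 3.3). Second, we show that for every $n$, any deterministic half-blind algorithm can be forced to use $\lfloor1.7n\rfloor$ bins with $OPT\le n$ (Theorem 4.2). This holds even if it knows $n$ and may open new bins whenever it likes. Third, no deterministic blind algorithm with $k$ open bins has a better asymptotic ratio than Next-$k$-Fit (Theorem 4.3). Finally, determinism is essential for the barrier of 1.7: a randomized blind algorithm with unbounded space uses at most $1.69\cdot OPT+O(\sqrt{OPT})$ bins in expectation on every fixed instance (Theorem 5.3).

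Intuitively, the usual way to beat 1.7 is to keep some bins partly empty for large items that may come later. A deterministic half-blind algorithm cannot profit from this, because the adversary can wait to see which bins are kept and then decide that they were exactly half full all along. If the bins are chosen at random, the adversary has to commit first.

### Related results

The ratio 1.7 of FirstFit and BestFit is due to Johnson et al. [7]. Dósa and Sgall [5, 6] proved that both use at most $\lfloor1.7\cdot OPT\rfloor$ bins and gave tight instances for every value of $OPT$. We borrow the pattern of sizes from these papers, including the bins with six and four items from [6]. However, any fixed instance is packed optimally by some blind algorithm, so our instance has to depend on the algorithm. Adaptive constructions for other variants of bin packing appear, for example, in [1].

Next-$k$-Fit runs FirstFit on $k$ open bins and closes the oldest one. Its asymptotic ratio is $1.7+\frac{3}{10(k-1)}$ for $k\ge2$, by the lower bound of Csirik and Imreh [2] and the upper bound of Mao [9]. Csirik and Johnson [3] reached 1.7 with two open bins by comparing loads in both packing and closing, and Sgall [11] removed the comparisons from packing. We remove them from closing as well, using his idea of passing bonuses from junior to senior bins.

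If sizes are visible, no bounded-space algorithm beats $h_\infty\approx1.69103$, see Lee and Lee [8]. Reserving bins for large items goes back to Yao [12], whose algorithm sees the sizes and has ratio $5/3$. Learning only whether an item fits was studied for a knapsack of unknown capacity by Disser et al. [4]. Perez-Salazar et al. [10] study bin packing with random sizes that are revealed after packing. We know of no earlier study of the models considered here.

## 2 Blind and half-blind algorithms

We identify an item with its size. An item is *large* if it exceeds $\frac12$ and *small* otherwise. The load $s(B)$ of a bin is the total size of its items, and its *gap* is $1-s(B)$. A bin is *heavy* if $s(B)>\frac12$ and *light* otherwise.

A *blind* algorithm tries the current item in open bins of its choice, one after another. If the item fits, the bin *accepts* it and the item stays there. Otherwise the bin *refuses* it. At any point the algorithm may stop trying and put the item into a new bin. It remembers all the outcomes and learns nothing else. A *half-blind* algorithm is in addition told, after each item is packed, whether its bin is heavy. FirstFit and Next-$k$-Fit are blind.

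An algorithm is *$k$-bounded-space* if at most $k$ bins are open at any time; a closed bin is never used again. We write $A(I)$ and $OPT(I)$ for the number of bins used by $A$ and by an optimal packing. The asymptotic ratio of $A$ is the infimum of all $R$ such that $A(I)\le R\cdot OPT(I)+O(1)$. For a randomized algorithm, $I$ is fixed in advance and we take the expectation of $A(I)$.

Our half-blind algorithms keep the packing rule of [11].

GoodFit **packing rule:** Try all open heavy bins, in any order. Then try the open light bin, if there is one. If all of them refuse, open a new bin.

We never close a light bin, so there is always at most one. Arrange all the bins, open or closed, in a *queue*: first the heavy bins in the order in which they became heavy, then the light bin. The last bin of the queue is the *junior* and the one before it is the *senior*.

HalfFit **closing rule:**
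(i) The junior is never closed.
(ii) The senior may be closed only after the current item has been refused by all open bins.
(iii) Any other bin may be closed at any time.

A *HalfFit algorithm* is any algorithm that follows these two rules. The one that closes the senior as soon as (ii) permits is half-blind and 2-bounded-space.

## 3 Seniors who do not compare

Fix a HalfFit algorithm and an instance on which it uses $m\ge2$ bins. Let $C_1,\dots,C_m$ be the final queue and let $s_i$ be the final load of $C_i$.

A new bin enters the queue in one of two ways. If the last bin is heavy, that bin becomes the senior and the new bin becomes the junior. If the last bin is light, then the item it has refused is large, so the new bin is heavy and enters directly as the senior. Call the period during which exactly $i+1$ bins exist *term $i$*. The senior in term $i$ is $C_i$, and it is heavy.

We use the classical weights in the form given in [11]. The bonus and the weight of an item are

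$$b(a)=\begin{cases}0&\text{if } a\le\frac16,\\ \frac35\left(a-\frac16\right)&\text{if } \frac16<a\le\frac13,\\ 0.1&\text{if } \frac13<a\le\frac12,\\ 0.4&\text{if } a>\frac12,\end{cases}\qquad\qquad w(a)=\tfrac65a+b(a).$$

Both extend to sets of items by summation. By the proof of [11, Lemma 3.3],

$$s(B)\le1\quad\text{implies}\quad b(B)\le0.5\ \text{ and }\ w(B)\le1.7.\tag{1}$$

A bin is *mature* if it contains a large item or at least two items. At the moment a bin becomes mature, we decide who receives the bonus of its final contents.

- If the bin is the junior, its bonus goes to the current senior.
- If it is a new bin entering as the senior $C_i$, its bonus goes to $C_i$ itself if the junior is mature, and to $C_{i-1}$ otherwise.

A bonus with no recipient, which can occur at the very beginning, is discarded. No bonus is given twice. The *credit* $c_i$ is $\frac65s_i$ plus the bonus received by $C_i$.

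**Lemma 3.1.** *For $i\le m-2$, the bin $C_i$ receives either*
*(i) the bonus of a bin containing a large item; or*
*(ii) the bonus of the junior of term $i$, which by the end of this term has at least two items, the first two both larger than $1-s_i$.*

*Proof.* Let $J$ be the junior at the start of term $i$. One of $J$ and $C_i$ has just been opened by an item refused by the other.

Suppose that $J$ is mature. If $J$ is the new bin, it contains a large item and its bonus goes to $C_i$. If $C_i$ is the new bin, it contains a large item and keeps its own bonus. Either way (i) holds.

Otherwise $J$ contains a single small item $a$, and the refusal shows that $a>1-s_i$. If $J$ gets a second item during the term, this item was first refused by the heavy bin $C_i$, and (ii) holds. If not, the next bin enters as the senior while $J$ is still not mature, and (i) holds. □

Unlike in [11], a senior may end up with credit below 1. Its successor then makes up the difference.

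**Lemma 3.2.** *Let $i\le m-2$ and $g=1-s_i$, and suppose that $c_i<1$. Then $g>\frac13$, $c_i\ge1.4-1.2g$, $s_{i+1}>2g$, and the first item of the junior of term $i+1$ is larger than $g$. If $i\le m-3$, then also $c_{i+1}>0.6+1.2g$.*

*Proof.* Case (i) of Lemma 3.1 would give $c_i>0.6+0.4$. So (ii) holds and $c_i\ge1.2(1-g)+2b(g)$. This is at least 1 for $g\le\frac13$. Hence $g>\frac13$ and $c_i\ge1.4-1.2g$.

By the end of term $i$ the junior has load above $2g$. It is therefore heavy and becomes $C_{i+1}$. The item that opens the next junior was refused by $C_i$, so it exceeds $g$ and has bonus at least 0.1.

Now let $i\le m-3$ and $g'=1-s_{i+1}<\frac13$. By Lemma 3.1, $C_{i+1}$ receives a bonus of at least $0.4$ or at least $0.1+b(g')$. Both numbers are at least $0.6g'$. Thus $c_{i+1}\ge1.2s_{i+1}+0.6g'=0.6+0.6s_{i+1}>0.6+1.2g$. □

**Theorem 3.3.** *Every* HalfFit *algorithm $A$ satisfies $A(I)\le\lfloor1.7\cdot OPT(I)+0.7\rfloor$ for all $I$. In particular, this bound is achieved by a deterministic half-blind 2-bounded-space algorithm.*

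*Proof.* We may assume $m\ge2$. If $i\le m-3$ and $c_i<1$, then Lemma 3.2 gives $c_{i+1}>1$ and $c_i+c_{i+1}>2$. These pairs of indices are disjoint.

Suppose first that $m=2$ or $c_{m-2}\ge1$. Then $c_1+\dots+c_{m-2}\ge m-2$. One of the last two bins refused the first item of the other, so $\frac65(s_{m-1}+s_m)>1.2$.

Otherwise $c_1+\dots+c_{m-3}\ge m-3$, and Lemma 3.2 with $i=m-2$ gives $c_{m-2}+\frac65(s_{m-1}+s_m)>1.4-1.2g+3.6g>2.2$.

In both cases $w(I)>m-0.8$. By (1), $m<1.7\cdot OPT(I)+0.8$, and the theorem follows by integrality. □

## 4 Answers first, sizes later

Fix $n\ge1$ and a deterministic half-blind algorithm $A$. The adversary first answers all the trials without choosing any sizes. Afterwards we find sizes that make every answer true.

Let $m=\lfloor1.7n\rfloor$, $e=\lfloor n/2\rfloor$ and $d=m-n-e$. Put $e'=e$ for even $n$ and $e'=e+3$ for odd $n$. We have $d=\lfloor n/5\rfloor$ for even $n$ and $d=\lfloor(n+2)/5\rfloor$ for odd $n$, and consequently

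$$5d\le e+e'\qquad\text{and}\qquad 2d-1\le e.\tag{2}$$

**Phase 1** (skipped if $d=0$). All trials succeed until some bin holds six items. From then on, a bin refuses exactly when it holds at least five items. A bin is declared heavy when it gets its third item. The phase ends as soon as at least $d$ bins hold four or more items and some bin holds five or more.

**Phase 2** lasts while there are fewer than $d+e$ heavy bins. Heavy bins refuse. A light bin accepts and is declared heavy. A new bin is declared light.

**Phase 3** lasts while there are fewer than $m$ bins. All bins refuse, and a new bin is declared heavy.

If $A$ opens its $m$th bin before Phase 3, we finish the game in its place, putting each further item directly into an existing bin that accepts it. Such a bin exists until Phase 2 is over, since $m>d+e$. We delete these extra items from the instance at the very end. Thus the game always ends with exactly $m$ bins, all opened by $A$.

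We divide the bins into three kinds. Consider the end of Phase 1. If some bin holds six items, then the last step of the phase gave some bin its fourth item, and exactly $d$ bins hold four or more. If no bin holds six items, then nothing has been refused. In that case more than $d$ bins may hold four or more items, but then only one of them holds five.

So we can choose $d$ bins with at least four items, including all those with at least five. Name them $D_1,\dots,D_d$ in this order: the bin with six items if there is one, then the bins with five items in the order in which they got the fifth, then the bins with four items. Let $t$ be the number of these last bins. If $d\ge1$ then $t\le d-1$, so $t+d\le e$ by (2). If $D_1$ holds six items then $t\ge1$.

Let $E_1,\dots,E_e$ be the first $e$ of the other bins to be declared heavy, in this order. The remaining $n$ bins are called *$F$-bins*.

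For $j\ge1$ let $\delta_j=100^{-2-\max(0,j-t)}$, let $\varepsilon=\delta_{e+4}$, and put

$$u_j=\tfrac13+3\delta_j,\qquad v_j=\tfrac13-\delta_j-\varepsilon,\qquad p_j=\tfrac16+\delta_j,\qquad q_j=\tfrac16-4\delta_j .$$

The *groups* are the sets $\{u_j,q_j\}$ and $\{v_j,p_j\}$ for $j\le e$, and for odd $n$ also $\{q_{e+1},q_{e+2},q_{e+3}\}$. There are $n$ groups, each of total size at most $\frac12-\varepsilon$. The *fillers* are, in this order,

$$q_{t+1},\dots,q_{e'},\ p_{t+d+1},\dots,p_e .$$

By (2) there are at least $4d-2t$ of them. The $\ell$th filler lies between $\frac16-4\delta_{t+\ell}$ and $\frac16+\delta_{t+1}$. We assign the sizes as follows.

- The first item of $D_i$ is $p_{t+i}$. The last items of the $t$ bins $D_i$ with four items are $p_1,\dots,p_t$. The sixth item of $D_1$, if any, is $q_t$. The other $4d-2t$ items take the fillers in order, first those in $D_1$, then those in $D_2$, and so on. Within $D_1$, the first filler goes to the fifth item.
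- The item that makes $E_j$ heavy is $v_j$. The one or two earlier items of $E_j$ share $u_j$ equally.
- In a light $F$-bin, the one or two items share $\frac12$ equally. An $F$-bin declared heavy in Phase 1 gets $\frac16,\frac16,\frac16+\varepsilon$. An $F$-bin opened in Phase 3 gets $\frac12+\varepsilon$. No $F$-bin is declared heavy in Phase 2.
- If a bin other than $D_1,\dots,D_d$ has a fourth item, this item gets size $\varepsilon/2$, which is subtracted from the third item. This occurs only if nothing was refused in Phase 1.

**Lemma 4.1.** *With these sizes, all the answers of the adversary are true.*

*Proof.* Fix $i\le d$ and write $\delta=\delta_{t+i}$. Apart from the first filler, all the fillers in $D_i,\dots,D_d$ have $\ell\ge i+1$. Thus they are at least $\frac16-0.04\delta$.

*Acceptances and heavy bins.* The first two items of $D_i$ total less than $\frac12$, and the first three total at least $\frac12+0.92\delta$. The other bins become heavy at the declared moments by construction. A bin with six items has load at most $1-4\delta_t+5\delta_{t+1}<1$, and all other loads are below $0.9$.

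*Refusals in Phase 1.* If there is any, then $D_1$ has six items and load above $0.99$. All items then exceed $0.16$, so the refusals of $D_1$ are true. Moreover, all items of Phase 1 outside $D_1,\dots,D_d$ are at least $\frac16$. When $D_i$ with $i\ge2$ refuses an item, the bins $D_1,\dots,D_i$ already have their final contents. The item ends up in another bin, so it is at least $\frac16-0.04\delta$. It does not fit, as $s(D_i)\ge\frac56+0.84\delta$.

*Refusals in Phase 2.* Only the bins $D_i$ and $E_j$ refuse. Each item of this phase is some $u_j$, some $v_j$, or $\frac12$, so it is at least $v_1$. If $D_i$ has five or six items, its load exceeds $0.8$. If it has four, then
$$s(D_i)\ge\tfrac23+\delta_1+0.92\delta>1-v_1 .$$
An item refused by $E_j$ ends up in an $F$-bin or in some $E_{j'}$ with $j'>j$. It is therefore at least $v_j$, and $s(E_j)+v_j=1+\delta_j-2\varepsilon>1$.

*Refusals in Phase 3.* All loads are at least $\frac12$ and all items are large. □

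**Theorem 4.2.** *For every $n\ge1$ and every deterministic half-blind algorithm $A$, there is an instance $I$ with $OPT(I)\le n$ and $A(I)\ge\lfloor1.7n\rfloor$.*

*Proof.* By Lemma 4.1, on the constructed instance $A$ receives the same answers as in the game, so it opens $m$ bins. The items in the bins $D_i$ and $E_j$ are members of the groups or pieces of them, and no member is used twice. Each of the $n$ $F$-bins has load at most $\frac12+\varepsilon$, so it has room for one group. □

FirstFit is blind and uses at most $\lfloor1.7\cdot OPT\rfloor$ bins [5]. Hence the theorem is tight for every $n$, in both models.

### Blind algorithms with bounded space

We now show that Theorem 3.3 fails without the information on heavy bins, whatever the space bound is.

**Theorem 4.3.** *For $k\ge2$, every deterministic blind $k$-bounded-space algorithm has asymptotic ratio at least $1.7+\frac{3}{10(k-1)}$. By [9], Next-$k$-Fit attains this value.*

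*Proof.* Let $L$ be a large multiple of 10 and $n=(k-2)L^2$. We use the sizes, groups and fillers defined above with $t=0$, $d=n/5$ and $e=n/2$.

The game has at most $L+2$ stages. At the end of each stage we *seal* the open bins, which means that they refuse everything from then on. To justify this, once the sizes are chosen, we enlarge the last item of each sealed bin so that the load becomes 1. All other answers remain true, and at most $k(L+2)$ items are enlarged. It remains to describe, for each stage, the answers of the bins opened in that stage.

The first two stages are omitted if $k=2$. In the first, a bin refuses exactly when it holds five items, and the stage ends when $d-1$ bins have been opened. Name them $D_2,\dots,D_d$ in the order in which they got the fifth item, with the unfinished bins last. The items of $D_i$ form an initial part of the list consisting of $p_i$ and the fillers number $4i-3,\dots,4i$.

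In the second stage, a bin refuses exactly when it holds two items, and the stage ends when $e$ bins have been opened. Order them in the same way, and give the $j$th one an initial part of the list $u_j,v_j$. In both stages the answers are true by the calculations in Lemma 4.1.

Each of the remaining $L$ stages has $kL$ rounds. A round consists of two items, a *half* followed by a *grain*. Grains are always accepted. A half is refused exactly by the bins that already contain a half. Thus the algorithm opens at least $kL$ bins in each of these stages.

Join each half by an edge to every earlier half of its stage that is alone in an open bin when it arrives. When the preceding grain was packed, at most $k$ bins were open and one of them contained that grain. So each half is joined to at most $k-1$ earlier ones, and the graph is $k$-colorable. In each stage choose an independent set of $L$ halves and call them *short*. The other halves are *long*.

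Each grain has size $\gamma=\varepsilon/(kL^2)$. In the $r$th of these $L$ stages, short halves have size $\frac12-3^{-r}\gamma$ and long halves have size $\frac12+3^{1-r}\gamma$. Two halves of one stage together with a grain total more than 1. Two halves joined by an edge also total more than 1, since one of them is long. Hence all the refusals are true. So are the acceptances, as these bins have loads at most $\frac12+2\varepsilon$.

To bound the optimum, pair the short halves of each stage $r<L$ with long halves of stage $r+1$. This fills $L(L-1)$ bins. The other $n+2L$ halves get one bin each, and $n$ of these bins also take the groups. The grains share one bin, and each enlarged item gets its own. Thus

$$OPT(I)\le(k-1)L^2+O(kL),\qquad A(I)\ge0.7n-1+kL^2=(1.7k-1.4)L^2-1 .$$

The theorem follows as $L\to\infty$. □

## 5 Hosts and guests

Our randomized algorithm runs FirstFit on a set of *main* bins and diverts a few items into *spare* bins.

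SpareFit **packing rule:** Try the main bins in the order in which they were opened. If all of them refuse, the item is a *candidate*. A candidate is *eligible* if the newest main bin exists and holds exactly one item. The candidate becomes an *opener*, a *host* or a *guest* at random, with odds $24:1:1$ if it is eligible and $24:1:0$ otherwise.
(i) An opener is packed into a new main bin.
(ii) A host is packed into a new spare bin.
(iii) A guest is tried in the spare bins that hold only a host. If all of them refuse, it is packed into a new spare bin.

This algorithm is blind. The point of eligibility is that an eligible candidate and the preceding opener total more than 1, so one of them is large.

Fix an instance $I$. Let $B_1,\dots,B_M$ be the main bins with their final contents, and let $x_i$ be the opener of $B_i$. At most one main bin is light, so $M\le2\cdot OPT(I)+1$. We first show that the hosts and the guests are fair samples of the openers.

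**Lemma 5.1.** *For every bounded function $f$ of the size there is a random variable $Z_f$ with $\mathbf E[Z_f]=O(\sqrt{OPT(I)})$ such that, in every time interval,*

$$\Big|\sum_{\text{hosts}}f-\frac1{24}\sum_{\text{openers}}f\Big|\le Z_f\qquad\text{and}\qquad\Big|\sum_{\text{guests}}f-\frac1{24}\sum_{\text{eligible openers}}f\Big|\le Z_f .$$

*Proof.* Taken over the prefixes of $I$, each of the two differences is a martingale. Its increments are bounded and vanish except at candidates. A candidate becomes an opener with probability at least $\frac{12}{13}$, so the expected number of candidates is $O(OPT(I))$. The same bound then holds for the final second moment of each martingale. By Doob's $L^2$ inequality, its largest absolute value has expectation $O(\sqrt{OPT(I)})$. Let $Z_f$ be twice the sum of the two maxima. □

We use two modifications of the weights of Section 3:

$$w_1(x)=\begin{cases}1.2x+0.9\,b(x)&\text{if } x\le\frac12,\\ 1.2x+0.4&\text{if } x>\frac12,\end{cases}\qquad w_2(x)=\begin{cases}\frac{25}{24}\,w_1(x)&\text{if } x\le\frac12,\\ 1.25x+0.345&\text{if } x>\frac12.\end{cases}$$

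In a bin with a large item, the small items have total bonus at most 0.1 by (1). So the two weights of the bin are at most $1.69$ and $1.68875$. In a bin with no large item the total bonus is at most 0.3, because $b(x)\le0.3x$ for small $x$, and both weights are below $1.6$. Therefore

$$w_1(I)\le1.69\cdot OPT(I)\qquad\text{and}\qquad w_2(I)\le1.69\cdot OPT(I).\tag{3}$$

### The amortized analysis

Let $g_i$ be the largest final gap among $B_1,\dots,B_{i-1}$, with $g_1=0$; this is the coarseness of [7]. Every item of $B_i$ is larger than $g_i$, and $s(B_i)\ge1-g_{i+1}$.

Consider the first main bin whose final gap is at least $\frac49$, if there is one. The items that arrive after its opener, and the main bins they open, are *late*. All others are *early*. Thus $B_i$ is late exactly when $g_i\ge\frac49$.

**Lemma 5.2.** *There is a random variable $Z$ with $\mathbf E[Z]=O(\sqrt{OPT(I)})$ such that every run of* SpareFit *uses at most $\max(w_1(I),w_2(I))+Z+O(1)$ bins.*

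*Proof.* Write $[P]$ for 1 if $P$ holds and 0 otherwise. We choose a weight function $w$ and numbers $H_i,G_i$ according to the outcome of the run. In both cases $G_i=0$ if $x_i$ was not eligible, and the formula for $G_i$ applies to eligible $x_i$.

Case 1: Every host of size at most $\frac49$ gets a guest. Then each spare bin contains a guest or a host larger than $\frac49$. Put $w=w_1$ and
$$H_i=\tfrac1{24}\big(w(x_i)-[x_i>\tfrac49]\big),\qquad G_i=\tfrac1{24}\big(w(x_i)-1\big).$$

Case 2: Some host of size at most $\frac49$ stays alone. It was refused by all the main bins present at its arrival, so it is early. Hence every late guest of size at most $\frac59$ is packed with some host. Each spare bin therefore contains a host, an early guest, or a guest larger than $\frac59$. Put $w=w_2$ and
$$H_i=\tfrac1{24}\big(w(x_i)-1\big),\qquad G_i=\tfrac1{24}\big(w(x_i)-1+[x_i\text{ is late and }x_i\le\tfrac59]\big).$$

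Let $N$ be the number of bins used. In either case, bound the number of spare bins by the number of items just listed, and use Lemma 5.1 to replace the sums over hosts and guests by sums over openers. This gives

$$w(I)-N\ \ge\ \sum_{i=1}^M\big(w(B_i)-1+H_i+G_i\big)-Z,$$

where $Z$ is a fixed finite sum of variables $Z_f$ that serves for both cases. It remains to bound the sum from below by a constant.

Let $(\alpha,\lambda)=(1.2,\,0.4)$ in Case 1 and $(1.25,\,0.345)$ in Case 2. Then $w(x)\ge\alpha x$ for all $x$, and $w(x)=\alpha x+\lambda>0.97$ for large $x$. We make two adjustments for each early bin $B_i$.

- We add $\alpha(g_{i+1}-g_i)$ to $w(B_i)$. This lets us calculate as if its load were at least $1-g_i$. The additions total at most $\alpha$.
- If $x_i$ is small and eligible, we move $G_i$ to the summand of $B_{i-1}$. The opener of that bin is large.

Call the adjusted $i$th summand the *balance* of $B_i$. Balances are bounded, so we may ignore the light main bin and the first late bin. For the other bins write $g=g_i$ and distinguish three kinds.

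*Early bins with a large item.* If $x_i$ is small, the balance does not contain $G_i$, and $H_i\ge-(1-\alpha g)/24$. If $x_i$ is large, then $H_i+G_i\ge-0.06/24\ge-(1-\alpha g)/24$. A term $G_{i+1}$ moved to this bin is also at least $-(1-\alpha g)/24$. So the balance is at least
$$\alpha(1-g)+\lambda-1-\tfrac1{12}(1-\alpha g).$$
This decreases in $g$, and at $g=\frac49$ it exceeds $0.002$ in both cases.

*Early bins with no large item.* Such a bin has at least two items, and its balance contains no $G$-term. Let $W=w_1(B_i)+1.2(g_{i+1}-g_i)$. We claim that
$$W+\tfrac1{24}w_1(x_i)\ge1.\tag{4}$$
If $g>\frac13$, each item has $w_1$-weight above $0.49$, and $(2+\frac1{24})\cdot0.49>1$. If $g\le\frac13$, the left side is at least $1.2(1-g)+1.8\,b(g)+\frac1{24}w_1(g)$. This function is linear on $[0,\frac16]$ and on $[\frac16,\frac13]$. Its values at $0,\frac16,\frac13$ are $1.2$, $1+\frac{0.2}{24}$ and $0.98+\frac{0.49}{24}$, all above 1. This proves (4).

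In Case 2 the balance is $\frac{25}{24}\big(W+\frac1{24}w_1(x_i)-1\big)\ge0$. In Case 1 with $x_i\le\frac49$, it is nonnegative directly by (4).

In Case 1 with $x_i>\frac49$, we have $w_1(x_i)>0.6$ and $H_i>-\frac1{60}$, so it suffices to show $W\ge\frac{61}{60}$. If $g\ge\frac5{18}$, then $W\ge w_1(\frac49)+w_1(\frac5{18})=\frac{61}{60}$. Otherwise $W\ge1.2(1-g)+0.09+0.9\,b(g)$, which decreases in $g$ and equals $\frac{61}{60}$ at $g=\frac5{18}$.

*Late bins.* All their items exceed $\frac49$ and have weight above $0.6$. So a late bin with two items has balance at least $0.2-2\cdot\frac{0.4}{24}=\frac16$.

Any other late bin holds a single large item $x_i$. If $w(x_i)\ge1$, the balance is nonnegative. Otherwise we are in Case 2 and $x_i\le\frac59$. If $x_i$ was eligible, the balance is $(26\,w(x_i)-25)/24>0$. If it was not, the balance is at least $-\frac{25}{24}\cdot0.03=-\frac1{32}$. But then $B_{i-1}$ is a late bin with two items, and its balance covers this deficit. □

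**Theorem 5.3.** *On every instance $I$, the randomized blind algorithm* SpareFit *uses at most $1.69\cdot OPT(I)+O(\sqrt{OPT(I)})$ bins in expectation.*

*Proof.* Take expectations in Lemma 5.2 and apply (3). □

By Theorem 4.2, no deterministic blind or half-blind algorithm matches this guarantee. The constant 1.69 is also below $h_\infty$, so SpareFit has a better asymptotic ratio than every bounded-space algorithm that sees the sizes. We do not know the optimal ratio of randomized blind algorithms.
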